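# ON FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM FOR ALL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on a finite dimensional, smooth and strictly convex space. We show that $T$ is a subdifferential if the proximal point algorithm for $v\in T(u)$ terminates from every initial point, for every $v$ in the range of $T$. When the range has interior points and the parameters are bounded away from zero, almost every $v$ suffices in Euclidean space. The same holds in separable Hilbert space, with respect to a Gaussian measure, provided that the number of steps is bounded near the solution. Almost every $v$ does not suffice for certain norms on $\mathbb R^{122}$ arbitrarily close to the Euclidean norm.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive Banach space with duality mapping $J$, and let $T:E\to2^{E^*}$ be maximal monotone. We study the family of inclusions

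$$v\in T(u),\tag{1.1}$$

where the right-hand side $v$ runs over the range $R(T)$. In minimization and saddle point problems, varying $v$ amounts to adding a linear term to the objective. Write $S_v=T^{-1}(v)$ and $J_r^v(x)=(J+rT)^{-1}(Jx+rv)$. The proximal point algorithm for (1.1), with parameters $r_n>0$, is

$$x_{n+1}=J^v_{r_n}(x_n)\qquad(n=1,2,\dots).\tag{1.2}$$

Several conditions make (1.2) reach $S_v$ in finitely many steps when $\inf r_n>0$. Rockafellar [22] and Kassay [12] used the condition $v\in\operatorname{int}T(u)$. Luque [15] relaxed it, and Ferris [11] treated weak sharp minima. For variational inequalities, see [26, 3]. Matsushita and Xu [16] passed from subdifferentials to paramonotone operators in Banach spaces. For $T-v$, their condition asks for some $\alpha>0$ such that

$$B^*(0,\alpha)\cap\bigcup_{x\in S_v}N_{S_v}(x)\subset\bigcup_{x\in S_v}\bigl(T(x)-v\bigr).\tag{1.3}$$

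They proved finite termination when $E$ is uniformly convex and uniformly smooth. Without these uniformity assumptions, they proved termination in one step for a large parameter.

These conditions concern one right-hand side at a time. In contrast, if $T$ is the subdifferential of a polyhedral convex function on $\mathbb R^d$, then (1.2) terminates for every $v\in R(T)$ [22, Proposition 8]. Since [16] dispenses with the objective function, it is natural to ask the following.

*Can the algorithm terminate for every right-hand side, or for almost every one, when $T$ is not a subdifferential?*

Our answer has three parts. Termination is always required from every initial point, except where a neighbourhood is specified.

1. If $E$ is finite dimensional, termination for every $v\in R(T)$ forces $T$ to be a subdifferential (Theorem 4.1).
2. Suppose that $E$ is separable and $\operatorname{int}R(T)\neq\emptyset$. Then almost every $v$ suffices in three cases (Theorem 4.2): $E$ is finite dimensional, $J$ satisfies an angle condition and $\inf r_n>0$; $E$ is a Hilbert space and the number of steps is bounded on a neighbourhood of a solution; or termination occurs in one step. In particular, (1.3) can hold for almost every $v$ only if $T$ is a subdifferential.
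3. In general, almost every $v$ does not suffice. We construct a nearly Euclidean norm on $\mathbb R^{122}$ and a paramonotone operator, not a subdifferential, for which (1.2) terminates whenever $v\in\operatorname{int}R(T)$ and $\inf r_n>0$ (Theorem 5.1).

The closest converse result known to us is due to Bauschke, Dao, Noll and Phan [6, Proposition 3.1]. They showed that Rockafellar's condition is necessary for termination for a class of convex functions of one variable. Lemma 3.2 proves its necessity for all maximal monotone operators on Euclidean spaces when the solution is unique.

In another direction, Saks and Yu [24] proved that a monotone map with convex domain and finite range is cyclically monotone. Termination does not give a finite range, and in infinite dimensions the distribution of the solution may have no atoms (Example 4.3). We use instead the structure theory of Alberti [1] and Alberti and Ambrosio [2].

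## 2. Basic definitions and preliminaries

Throughout, $E$ and $T$ are as in the Introduction. We write $D(T)$ and $G(T)$ for the domain and graph of $T$, $N_C$ for the normal cone operator of $C$, and $B^*(0,\alpha)$ for a closed ball in $E^*$. A *subdifferential* is an operator $\partial f$ with $f$ proper, convex and lower semicontinuous.

A monotone operator is *paramonotone* if, whenever two points $(x,x^*)$, $(y,y^*)$ of its graph satisfy $\langle x-y,x^*-y^*\rangle=0$, the points $(x,y^*)$ and $(y,x^*)$ also lie in the graph. Subdifferentials are paramonotone [16, Proposition 2.1], and the property passes to sums and inverses.

The mapping $J$ is a strictly monotone bijection, and (1.2) is equivalent to

$$v+w_n\in T(x_{n+1}),\qquad w_n=(Jx_n-Jx_{n+1})/r_n.\tag{2.1}$$

Given $v\in R(T)$, we say that the algorithm

(i) *terminates at $v$* if there is a sequence $\{r_n\}$ with $\inf r_n>0$ such that (1.2) reaches $S_v$ from every $x_1\in E$;

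(ii) *terminates locally uniformly at $v$* if there are $r_1,\dots,r_N>0$ and an open set $U$ meeting $S_v$ such that $x_{N+1}\in S_v$ for all $x_1\in U$;

(iii) *terminates in one step at $v$* if for each $x\in E$ there is $r>0$ with $J_r^v(x)\in S_v$.

All parameters in these definitions may depend on $v$.

Put $\phi(u,x)=\|u\|^2-2\langle u,Jx\rangle+\|x\|^2$. For $u\in S_v$ we have $\phi(u,J_r^vx)\le\phi(u,x)$ [13, Lemma 3.1]. Suppose that $\dim E<\infty$. Then $\phi(u,\cdot)$ is continuous, coercive and zero only at $u$. Hence $u$ has arbitrarily small *invariant neighbourhoods*, that is, neighbourhoods mapped into themselves by every $J_r^v$. Moreover, $w_n\to0$ if $\inf r_n>0$; see the proof of [16, Theorem 4.3].

On a separable reflexive space $X$, *almost every* refers to a fixed Gaussian measure of full support. In finite dimensions this is the Lebesgue notion. Translations by vectors of the Cameron–Martin space, which is dense in $X$, preserve null sets [8].

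We use the following facts about a maximal monotone operator $A:X\to2^{X^*}$.

* **(F1)** If $\operatorname{int}D(A)\ne\emptyset$, then this set is convex and dense in $D(A)$, and $A$ is locally bounded on it [20]. If $\dim X<\infty$, then $D(A)$ contains the relative interior of its convex hull [23, Theorem 12.41].
* **(F2)** The set of points at which $A$ has more than one value is covered by countably many Lipschitz hypersurfaces [27], and is therefore null.
* **(F3)** If $\dim X<\infty$, then $A$ is differentiable at almost every $u\in\operatorname{int}D(A)$ [17, 2]. This means that $A(u)$ is a singleton and $y=A(u)+A'(u)(x-u)+o(\|x-u\|)$, uniformly for $y\in A(x)$. If $A$ is a subdifferential, then $A'(u)$ is symmetric almost everywhere.
* **(F4)** If $(x,x^*),(y,y^*)\in G(A)$ and $\langle x-y,x^*-y^*\rangle=0$, then the segment joining these points lies in $G(A)$.

To verify (F4), note that the monotonicity product with any fixed point of $G(A)$ is affine along the segment and nonnegative at its ends.

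Call $v\in\operatorname{int}D(A)$ a *flat point* of $A$ if

$$\liminf_{t\downarrow0}\ t^{-1}\inf\{\|y-z\|:y\in A(v+tb),\ z\in A(v)\}=0\quad\text{for every }b\in X.$$

The next proposition follows from [1, 2] by slicing. We claim no novelty for its finite dimensional case.

**Proposition 2.1.** *Let $X$ be separable and reflexive, and let $A:X\to2^{X^*}$ be maximal monotone with $\Omega=\operatorname{int}D(A)\ne\emptyset$. If almost every point of $\Omega$ is flat, then $A$ is a subdifferential.*

*Proof.* For $v,w\in\Omega$, put

$$I(v,w)=\int_0^1\langle w-v,y_t\rangle\,dt,\qquad y_t\in A(v+t(w-v)).$$

The integrand is nondecreasing, and it is independent of the choice of $y_t$ for all but countably many $t$. The operator $A$ is bounded near the segment, and its graph is sequentially norm-to-weak closed. Dominated convergence therefore shows that $I$ is continuous on $\Omega\times\Omega$.

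We claim that

$$I(a,a+b)+I(a+b,a+c)+I(a+c,a)=0\tag{2.2}$$

whenever the three vertices lie in $\Omega$. Let $b,c$ belong to the Cameron–Martin space. By Fubini's theorem, almost every $a$ has the property that $a+sb+tc$ is flat for almost every $(s,t)$ in
$O=\{(s,t):a+sb+tc\in\Omega\}$. Such triples $(a,b,c)$ are dense, so it is enough to prove (2.2) for them.

Choose $y(s,t)\in A(a+sb+tc)$ and set $m(s,t)=(\langle b,y(s,t)\rangle,\langle c,y(s,t)\rangle)$. This is a monotone map from $O$ to $\mathbb R^2$. By flatness and (F3), applied to a maximal monotone operator containing all such choices, we have $m'=0$ almost everywhere.

The map $m$ has locally bounded variation, and its distributional derivative satisfies $\langle Dm\,\xi,\xi\rangle\ge0$ for all $\xi\in\mathbb R^2$ [2, Section 5]. The absolutely continuous part of $Dm$ has density $m'=0$ [4, Theorem 3.83]. By Alberti's rank one theorem [1], the density of the singular part with respect to its total variation has the form $p\otimes q$ almost everywhere. Since $\langle p,\xi\rangle\langle q,\xi\rangle\ge0$ for all $\xi$, the vectors $p$ and $q$ are parallel. Thus $Dm$ is symmetric.

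The mollifications of $m$ therefore have zero circulation around the triangle with vertices $(0,0),(1,0),(0,1)$. These circulations are averages of the left side of (2.2) over small translations of $a$. Continuity of $I$ proves the claim.

Fix $v_0\in\Omega$, and let $g=I(v_0,\cdot)$ on $\Omega$ and $g=\infty$ elsewhere. By (2.2),

$$g(w)-g(v)=I(v,w)\ge\langle w-v,y\rangle\qquad(v,w\in\Omega,\ y\in A(v)).$$

Hence $g$ is convex and its lower semicontinuous hull $\bar g$ is proper. Let $(w,y)\in G(A)$ and $v\in\Omega$. For $0<t\le1$, the point $w_t=w+t(v-w)$ lies in $\Omega$, and

$$g(v)-g(w_t)=I(w_t,v)\ge(1-t)\langle v-w,y\rangle.$$

Letting $t\downarrow0$ gives $g(v)\ge\bar g(w)+\langle v-w,y\rangle$. A continuous affine minorant of $g$ also minorizes $\bar g$, so $y\in\partial\bar g(w)$. By maximality, $A=\partial\bar g$. ∎

## 3. Lemmas

In this section we derive flatness from termination. The first lemma concerns $T$, and the others concern $T^{-1}$.

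When $\dim E<\infty$, write the affine hull of $D(T)$ as $u_0+V$, where $V$ is a subspace. Maximality gives $T(x)+V^\perp=T(x)$. Restricting the functionals in $T(x)$ to $V$ defines a maximal monotone operator $T_0:u_0+V\to2^{V^*}$. By (F1), its domain has interior points in $u_0+V$.

**Lemma 3.1.** *Let $\dim E<\infty$, let $T_0$ be differentiable at $u$, and let $v\in T(u)$. Suppose that $S_v$ has empty interior in $u_0+V$. Then there is an initial point from which (1.2) never reaches $S_v$, whatever the parameters $r_n>0$.*

*Proof.* We first show that

$$T(z)=v+V^\perp\quad\text{for every }z\text{ in the relative interior }\operatorname{ri}S_v.\tag{3.1}$$

Let $v+w\in T(z)$. Monotonicity gives $\langle z-y,w\rangle\ge0$ for all $y\in S_v$. Since $z\in\operatorname{ri}S_v$, equality holds, and in particular $\langle z-u,w\rangle=0$. By (F4) and the convexity of $S_v$, both $v+tw$ and $v$ belong to $T(u+t(z-u))$ for $0\le t\le1$. Differentiability at $u$ yields $t\|w|_V\|=o(t)$. This proves (3.1).

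Fix $z\in\operatorname{ri}S_v$ and an invariant neighbourhood $U$ of $z$ such that $U\cap S_v\subset\operatorname{ri}S_v$. By assumption, we can choose $x_1\in U\cap(u_0+V)$ outside $S_v$. All iterates lie in $U\cap(u_0+V)$.

If $x_{n+1}\in S_v$, then (2.1) and (3.1) give $Jx_n-Jx_{n+1}\in V^\perp$. Consequently $\langle x_n-x_{n+1},Jx_n-Jx_{n+1}\rangle=0$, and so $x_n=x_{n+1}$. Backward induction gives $x_1\in S_v$, a contradiction. ∎

The next lemma uses the *angle condition*: there is $c>0$ such that

$$\langle x-y,Jx-Jy\rangle\ge c\,\|x-y\|\,\|Jx-Jy\|\qquad(x,y\in E).\tag{3.2}$$

This is $\delta$-monotonicity of $J$ in the sense of [14]. It holds in Euclidean space and, more generally, whenever $J$ is Lipschitz and strongly monotone.

**Lemma 3.2.** *Let $\dim E<\infty$ and assume (3.2). If $S_v=\{u\}$ and the algorithm terminates at $v$, then $v\in\operatorname{int}T(u)$.*

*Proof.* Put $C=T(u)-v$. Let $L$ be the set of unit vectors $e\in E$ such that $\langle e,y\rangle\ge c$ for some unit vector $y$ in the closed cone generated by $C$. The set $L$ is compact. The support function $\sigma_C$ is lower semicontinuous and positive on $L$, so $\sigma_C\ge\beta$ on $L$ for some $\beta>0$.

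Choose an invariant neighbourhood $U$ of $u$ with $\operatorname{diam}J(U)<\beta\inf r_n$, and let $x_1\in U$. Suppose that $x_2\ne u$. Then $x_n\ne u=x_{n+1}$ for some $n\ge2$. By (2.1) we have $Jx_n-Ju\in r_nC$, so (3.2) gives $e=(x_n-u)/\|x_n-u\|\in L$. Since $v+w_{n-1}\in T(x_n)$, monotonicity yields

$$\beta\le\sigma_C(e)\le\langle e,w_{n-1}\rangle\le\|w_{n-1}\|<\beta,$$

which is impossible.

Thus $x_2=u$ for every $x_1\in U$, that is, $J(U)-Ju\subset r_1C$. Since $J$ is a homeomorphism, $0\in\operatorname{int}C$. ∎

Lemma 3.2 fails in infinite dimensions (Example 4.3). The following lemma replaces it.

**Lemma 3.3.** *Let $E$ be a Hilbert space and let $s$ be a selection of $T^{-1}$. Suppose that $v\in\operatorname{int}R(T)$, that $S_v=\{u\}$, and that the algorithm terminates locally uniformly at $v$. Then:*

(a) *$\|s(v+w)-u\|=O(\|w\|)$ as $w\to0$;*

(b) *if $s$ is Gâteaux differentiable at $v$, then $s'(v)=0$.*

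*Proof.* (a) Let $v+w\in T(x)$, and put $x'=J_r^v(x)$ and $w'=(x-x')/r$. Monotonicity gives $\langle w',w-w'\rangle\ge0$, so $\|w'\|\le\|w\|$. Applying this along the orbit of $x$, and writing $\lambda=r_1+\dots+r_N$, we obtain

$$\|x-u\|\le\lambda\|w\|\quad\text{whenever }x\in U\text{ and }v+w\in T(x).\tag{3.3}$$

Choose $\rho>0$ such that $U$ contains the closed ball of radius $\rho$ about $u$. Suppose that $v+w\in T(x)$ and $\|x-u\|>\rho$. The curve $r\mapsto J_r^v(x)$ is continuous. It tends to $x$ as $r\downarrow0$, and to the projection $u$ of $x$ onto $S_v$ as $r\to\infty$ [5, Chapter 23]. Some point $x'$ of this curve therefore satisfies $\|x'-u\|=\rho$, and (3.3) gives $\rho\le\lambda\|w'\|\le\lambda\|w\|$. Hence (3.3) applies to $x=s(v+w)$ whenever $\|w\|<\rho/\lambda$.

(b) The bounded linear operator $M=s'(v)$ is monotone, so $rI+M$ is invertible for $r>0$. For $k\in E$ and small $t$,

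$$J_r^v\bigl(s(v+tk)+rtk\bigr)=s(v+tk)=u+tMk+o(t).$$

The argument on the left is $u+t(rI+M)k+o(t)$. Since $J_r^v$ is nonexpansive, it is Gâteaux differentiable at $u$ with derivative $M(rI+M)^{-1}$. Nonexpansiveness also justifies the chain rule for $J^v_{r_N}\circ\dots\circ J^v_{r_1}$. This composition is constant near $u$, so

$$M^N\prod_{n=1}^N(r_nI+M)^{-1}=0,$$

and hence $M^N=0$.

If $Mx=0$, then $0\le\langle M(y+tx),y+tx\rangle=\langle My,y\rangle+t\langle My,x\rangle$ for all $y\in E$ and $t\in\mathbb R$. Thus the kernel of $M$ is orthogonal to its range. A nilpotent operator with this property is zero. ∎

**Lemma 3.4.** *Let $v\in\operatorname{int}R(T)$. If (1.3) holds, or if the algorithm terminates in one step at $v$, then $v$ is a flat point of $T^{-1}$.*

*Proof.* Let $b\in E^*$. The set $S_v$ is weakly compact, so $b$ attains its maximum over $S_v$ at some $u$. Thus $b\in N_{S_v}(u)$. Since the values of $T$ are convex, it suffices to find $z\in S_v$ and $t>0$ with $v+tb\in T(z)$. Under (1.3) this is immediate.

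In the other case, put $x=J^{-1}(Ju+b)$ and choose $r$ with $z=J_r^v(x)\in S_v$. Monotonicity gives $\langle z-u,Jx-Jz\rangle\ge0$, that is,

$$\langle z-u,Jz-Ju\rangle\le\langle z-u,b\rangle\le0.$$

Hence $z=u$ and $v+b/r\in T(u)$. ∎

## 4. Finite termination for all and for almost all right-hand sides

Our first theorem holds for every smooth and strictly convex norm in finite dimensions.

**Theorem 4.1.** *Let $E$ be finite dimensional, smooth and strictly convex, and let $T:E\to2^{E^*}$ be maximal monotone. Suppose that for every $v\in R(T)$ and every $x_1\in E$ there are positive parameters $r_n$ for which (1.2) reaches $S_v$. Then $T=\partial f$ for a proper, convex and lower semicontinuous function $f$. Moreover, relative to the affine hull of $D(T)$, the function $f$ is affine near almost every point of $D(T)$.*

*Proof.* If $V=\{0\}$, then $T=N_{\{u_0\}}$ and there is nothing to prove. Otherwise, let $u$ be a point of differentiability of $T_0$ and let $v\in T(u)$. By Lemma 3.1, $S_v$ has interior points in $u_0+V$.

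Monotonicity shows that $T_0=\{v|_V\}$ on the interior of such a set $S_v$. Distinct sets of this kind therefore have disjoint interiors, so there are only countably many of them. They are convex, and their boundaries are null. Together with (F1) and (F3), this shows that $T_0$ is constant near almost every point of its domain.

By Proposition 2.1, $T_0=\partial f_0$ for some $f_0$. Extend $f_0$ by $\infty$ outside $u_0+V$ to obtain $f$. Since $T(x)+V^\perp=T(x)$, we have $T=\partial f$. ∎

We next allow a null set of exceptional right-hand sides.

**Theorem 4.2.** *Let $E$ be separable, smooth, strictly convex and reflexive, and let $T:E\to2^{E^*}$ be maximal monotone with $\operatorname{int}R(T)\ne\emptyset$. Suppose that for almost every $v\in\operatorname{int}R(T)$ one of the following holds:*

(i) *$E$ is finite dimensional and satisfies (3.2), and the algorithm terminates at $v$;*

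(ii) *$E$ is a Hilbert space, and the algorithm terminates locally uniformly at $v$;*

(iii) *condition (1.3) holds, or the algorithm terminates in one step at $v$.*

*Then $T$ is a subdifferential.*

*Proof.* By (F2), $S_v$ is a singleton for almost every $v\in\operatorname{int}R(T)$. Such a point is flat for $T^{-1}$ in case (i) by Lemma 3.2, and in case (iii) by Lemma 3.4.

For (ii) we use Bongiorno's version of Stepanov's theorem [10]. It states that a mapping from a separable Banach space into a space with the Radon–Nikodým property is Gâteaux differentiable at every point where it is pointwise Lipschitz, except on an Aronszajn null set. Such sets are null for every Gaussian measure of full support [18]. Apply this to a selection $s$ of $T^{-1}$, extended by zero outside $R(T)$. Lemma 3.3 then gives $s'(v)=0$ for almost every $v$ satisfying (ii), and these points are flat.

By Proposition 2.1, $T^{-1}=\partial g$ for some $g$. Hence $T=\partial g^*$. ∎

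Case (ii) includes problems to which (1.3) does not apply.

**Example 4.3.** Let $E=\ell^2$, $C=\{x:|x(k)|\le8^{-k}\text{ for all }k\}$ and $T=N_C$. Let the coordinates $v(k)$ be independent centred Gaussian variables with standard deviations $2^{-k}$. By the Borel–Cantelli lemma, $m=\sup_k8^{-k}/|v(k)|$ is finite almost surely.

For $r_n=1$, the point $x_{n+1}$ is the projection of $x_n+v$ onto $C$. From any initial point, the unique solution $u=(8^{-k}\operatorname{sgn}v(k))_k$ is therefore reached within $2m+2$ steps. However, $T(u)$ is an orthant of $\ell^2$ and has empty interior. Thus (1.3) fails almost surely. The distribution of $u$ has no atoms.

*Remark 4.4.* We do not know whether Theorem 4.1 holds in infinite dimensions, or whether local uniformity can be omitted from Theorem 4.2(ii).

## 5. Finite termination without an objective function

We now show that "every" cannot be replaced by "almost every" in Theorem 4.1, and that (3.2) cannot be omitted from Theorem 4.2(i). We write $|\cdot|$ for the Euclidean norm and make no attempt to minimize the dimension.

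**Theorem 5.1.** *Let $0<\varepsilon<1$. There are a smooth and strictly convex norm on $E=\mathbb R^{122}$, with $(1-\varepsilon)|x|\le\|x\|\le(1+\varepsilon)|x|$, and a maximal monotone and paramonotone operator $T$ on $E$ such that:*

(a) *$R(T)$ is a closed convex set with nonempty interior;*

(b) *for every $v\in\operatorname{int}R(T)$, every $x_1\in E$ and every sequence with $\inf r_n>0$, the iteration (1.2) reaches $S_v$;*

(c) *$T$ is not a subdifferential.*

The construction discretizes a planar vector field outside a Cantor set, in the manner of a Bregman Voronoi diagram [9]. Additional coordinates, placed on a moment curve, record the planar position. The norm is chosen so that, at the relevant points, $J$ depends only on these additional coordinates.

*Proof.* Write $E=\mathbb R^2\times Y$ with $Y=\mathbb R^{120}$, and let $\pi:E\to Y$ be the coordinate projection. We identify $E^*$ with $\mathbb R^2\times Y$ by the standard pairing.

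**Step 1. A planar field.** Let $K\subset\mathbb R^2=\mathbb C$ be compact, totally disconnected and of positive area. Uy [25] proved that every compact set of positive area admits a nonconstant bounded Lipschitz function $\psi:\mathbb C\to\mathbb C$ that is holomorphic off that set. Take such a function for $K$.

By Weyl's lemma and Liouville's theorem, $\bar\partial\psi\ne0$ on a set of positive measure. Multiplying $\psi$ by a constant, we may assume that its Lipschitz constant is at most $1/2$ and that $\operatorname{Im}\bar\partial\psi\ne0$ on a set of positive measure. Put $F(\xi)=\xi+\overline{\psi(\xi)}$. Then

$$\langle F(\xi)-F(\zeta),\xi-\zeta\rangle\ge\tfrac12|\xi-\zeta|^2,\qquad|F(\xi)-F(\zeta)|\le\tfrac32|\xi-\zeta|.\tag{5.1}$$

The curl of $F$ is $-2\operatorname{Im}\bar\partial\psi$. Hence $F$ is a gradient on every open disc disjoint from $K$, while $F'$ is nonsymmetric on a subset of $K$ of positive measure.

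**Step 2. The additional coordinates.** Put $d(\xi)=\operatorname{dist}(\xi,K)$. Let $P$ be a maximal subset of $\mathbb R^2\setminus K$ whose distinct points satisfy

$$|p-p'|\ge\tfrac1{30}\min\{d(p),d(p')\}.$$

Then $P$ is locally finite outside $K$, and $Z=K\cup P$ is closed and totally disconnected. Maximality gives $\operatorname{dist}(\xi,Z)\le d(\xi)/30$ for every $\xi$.

The space $Z$ has a countable base $\{U_n\}$ of nonempty compact open sets. Choose $a_n>0$ with

$$a_{n+1}\le a_n/3,\qquad a_n\le2^{-n}\min\{1,\operatorname{dist}(U_n,Z\setminus U_n)^2\}.$$

The function $\theta=\sum_na_n\mathbf 1_{U_n}:Z\to[0,1]$ is injective and satisfies $|\theta(z)-\theta(z')|\le|z-z'|^2$. Fix $\Lambda>\varepsilon^{-1}\max\{|F(\xi)|:d(\xi)\le1\}$ and define

$$\gamma(z)=\bigl(\Lambda,\kappa\theta(z),\kappa\theta(z)^2,\dots,\kappa\theta(z)^{119}\bigr)\in Y,$$

where $\kappa>0$ is so small that

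$$|\gamma(z)-\gamma(z')|\le\tfrac1{32}|z-z'|^2.\tag{5.2}$$

By Vandermonde's determinant, the images under $\gamma$ of any 120 distinct points are linearly independent.

**Step 3. The operator.** Put

$$\Delta(\xi,z)=\int_0^1\langle F(z+t(\xi-z))-F(z),\xi-z\rangle\,dt.$$

By (5.1), $\frac14|\xi-z|^2\le\Delta(\xi,z)\le\frac34|\xi-z|^2$. For $v=(\xi,\eta)$ in $O=\mathbb R^2\times\{|\eta|<1\}$, let $\Pi(v)$ be the nonempty set of minimizers of $\Delta(\xi,z)-\langle\gamma(z),\eta\rangle$ over $z\in Z$. Define

$$A_0(v)=\operatorname{conv}\{(F(z),\gamma(z)):z\in\Pi(v)\}.$$

Let $z\in\Pi(v)$, and let $p$ be a point of $Z$ nearest to $\xi$. Since $|z-p|\le2|\xi-z|$, comparison with $p$ and (5.2) give

$$\tfrac14|\xi-z|^2\le\tfrac34|\xi-p|^2+\tfrac18|\xi-z|^2.$$

Therefore

$$|\xi-z|\le d(\xi)/10\qquad(z\in\Pi(v)).\tag{5.3}$$

It follows that $\Pi$ is locally bounded with closed graph. Thus $A_0$ is upper semicontinuous, with nonempty compact convex values. It has three further properties.

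*First*, $A_0(\xi,\eta)=\{(F(\xi),\gamma(\xi))\}$ for $\xi\in K$, by (5.3).

*Second*, $\Pi(v)$ has at most 60 elements. Indeed, if $\xi\notin K$, these elements lie in $P$ and are at least $0.03\,d(\xi)$ apart. Comparing areas of discs bounds their number by $(0.115/0.015)^2<60$.

*Third*, near each $(\xi_0,\eta_0)\in O$ with $\xi_0\notin K$, the operator $A_0$ is the subdifferential of a maximum of finitely many affine functions. To see this, write $F=\nabla g_0$ on the open disc of radius $d(\xi_0)$ about $\xi_0$. For $\xi$ near $\xi_0$, (5.3) confines the minimizers to the finite set of $z\in P$ with $|z-\xi_0|\le d(\xi_0)/2$. For each such $z$,

$$g_0(\xi)-\Delta(\xi,z)+\langle\gamma(z),\eta\rangle=g_0(z)+\langle F(z),\xi-z\rangle+\langle\gamma(z),\eta\rangle.$$

This is an affine function of $(\xi,\eta)$ with gradient $(F(z),\gamma(z))$, which proves the assertion.

We show next that $A_0$ is monotone and paramonotone. Let $v=(\xi,\eta)$ and $v''=(k,\eta'')$ belong to $O$, with $k\in K$. Let $x\in A_0(v)$ and $x''=(F(k),\gamma(k))$. Since $d(\xi)\le|\xi-k|$, (5.1)–(5.3) give

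$$\langle x-x'',v-v''\rangle\ge\Bigl(\frac12-\frac3{20}-\frac2{32}\cdot\frac{121}{100}\Bigr)|\xi-k|^2\ge\frac14|\xi-k|^2.\tag{5.4}$$

Now take $x\in A_0(v)$ and $x'\in A_0(v')$ with $v\ne v'$. Suppose that the segment $[v,v']$ contains a point $v''$ of $K\times Y$. By (5.4), both $\langle x-x'',v-v'\rangle$ and $\langle x''-x',v-v'\rangle$ are nonnegative. If both vanish, then $x=x''=x'$. Both required properties follow in this case.

If the segment misses $K\times Y$, subdivide it into finitely many pieces, each lying in an open set on which $A_0$ is a subdifferential. Summing along the segment gives $\langle x-x',v-v'\rangle\ge0$. If equality holds, every summand vanishes, whatever values are chosen at the subdivision points. Paramonotonicity on successive pieces then gives $x\in A_0(v')$, and likewise $x'\in A_0(v)$.

An upper semicontinuous monotone operator with nonempty compact convex values on an open set is maximal in that set [19, Lemma 7.7]. Hence any maximal monotone extension of $A_0$ agrees with $A_0$ on $O$. Let $Q=\mathbb R^2\times\{|\eta|\le1/2\}$. Since the domains have a common interior point, the sum theorem [23, Corollary 12.44] shows that $A=A_0+N_Q$ is maximal monotone. It is also paramonotone. Put $T=A^{-1}$. Then $R(T)=Q$, which proves (a).

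Suppose that $A=\partial g$. Then $g(\cdot,0)$ is a finite convex function with subgradient $F(k)$ at each $k\in K$. At almost every density point $k$ of $K$, both $F$ and the subdifferential of $g(\cdot,0)$ are differentiable, and their derivatives agree. By (F3), $F'$ is then symmetric almost everywhere on $K$, contrary to Step 1. This proves (c).

**Step 4. The norm.** Let $\Gamma$ be the compact set of convex combinations of at most 60 points $(F(z),\gamma(z))$, where $z\in Z$ and $d(z)\le1$. By the linear independence in Step 2, $\pi$ is injective on $\Gamma$. Every point of $\pi(\Gamma)$ has first coordinate $\Lambda$. Hence $\pi$ maps the compact set

$$\Sigma=\{\pm x/|\pi x|:x\in\Gamma\}$$

injectively into the unit sphere of $Y$. By the choice of $\Lambda$, the $\mathbb R^2$-component of each point of $\Sigma$ has length at most $\varepsilon$.

Put $q(x)=|\pi x|^2$. Call a convex function $h:E\to\mathbb R$ *admissible* if $h(tx)=t^2h(x)$ for all $t\in\mathbb R$, $h\ge q$, and $h=1$ on $\Sigma$. We construct three admissible functions.

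Let $\ell_0=0,\ell_1,\ell_2,\dots$ be dense in the open set of linear functionals $\ell$ with $\max_\Sigma|\ell|<1$. Choose $c_n>0$ with $\sum c_n=1$ and $\sum c_n|\ell_n|^2<\infty$. Then

$$h_1=\sum_{n\ge0}c_n\max\{q,\ell_n^2\}$$

is admissible. We claim that it is strictly convex. If it is affine on a segment $[a,b]$ with $a\ne b$, then so is each summand. The summand with $n=0$ gives $\pi a=\pi b$. If this common value is zero, any $n$ with $\ell_n(a)\ne\ell_n(b)$ yields a contradiction.

Otherwise, rescale so that $|\pi a|=1$. Since $\pi a$ is an extreme point of the unit ball of $Y$, at most one point of $\operatorname{conv}\Sigma$ projects onto it. We may thus assume that $a\notin\operatorname{conv}\Sigma$. By separation and density, some $\ell_n$ satisfies $\ell_n(a)>1$ and $\ell_n(a)\ne\ell_n(b)$. On the segment near $a$, the corresponding summand is $c_n\ell_n^2$, which is not affine. This proves the claim.

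Next form the proximal average (cf. [7])

$$h_2(x)=\min_{z\in E}\bigl\{\tfrac12h_1(z)+\tfrac12q(2x-z)+|x-z|^2\bigr\}.$$

The expression in braces is strictly convex in $(x,z)$ and the minimum is attained, so $h_2$ is strictly convex. Fixing a minimizing $z$ gives a smooth majorant that touches $h_2$ at $x$, so $h_2$ is differentiable. Since $q\le h_2\le(h_1+q)/2$, the function $h_2$ is admissible.

Finally, let $h_3$ be the squared gauge of the smooth convex body

$$\{x\in E:|x|\le1\}+\{(\zeta,0):|\zeta|\le\varepsilon\}.$$

This body contains $\Sigma$ and lies in $\{q\le1\}$. Thus $h_3$ is admissible and differentiable, and $|x|/(1+\varepsilon)\le h_3(x)^{1/2}\le|x|$.

For small $\delta>0$, the formula $\|x\|^2=(1-\delta)h_3(x)+\delta h_2(x)$ defines a smooth and strictly convex norm with the required bounds. The nonnegative differentiable function $\|\cdot\|^2-q$ vanishes on $\Gamma$, so its gradient vanishes there. Therefore

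$$Jx=(0,\pi x)\qquad(x\in\Gamma).\tag{5.5}$$

**Step 5. Termination.** Let $v=(\xi,\eta)$ with $|\eta|<1/2$, and let $\inf r_n>0$. Since $w_n\to0$, we have $x_{n+1}\in A_0(v+w_n)$ for large $n$.

If $\xi\notin K$, the third property in Step 3 gives $A_0(v+w)\subset A_0(v)=S_v$ for small $w$. Hence the algorithm reaches $S_v$.

If $\xi\in K$, then $S_v=\{u\}$ with $u=(F(\xi),\gamma(\xi))\in\Gamma$. By (5.3) and the second property in Step 3, we have $x_n\to u$ and $x_n\in\Gamma$ for large $n$. For all sufficiently large $n$, (5.5) gives

$$v+\frac{Jx_n-Ju}{r_n}=\Bigl(\xi,\ \eta+\frac{\pi(x_n-u)}{r_n}\Bigr)\in\{\xi\}\times\{\eta':|\eta'|<1/2\}\subset T(u).$$

By (2.1), $x_{n+1}=u$. This proves (b). ∎

## 6. Applications in optimization

We first describe the surjective operators on Euclidean space for which the algorithm terminates almost surely.

**Theorem 6.1.** *For a surjective maximal monotone operator $T$ on Euclidean $\mathbb R^d$, the following are equivalent:*

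(a) *the algorithm terminates at almost every $v$;*

(b) *$T=\partial f$ for a proper, convex and lower semicontinuous $f$, and a single countable set contains a minimizer of $f-\langle\cdot,v\rangle$ for almost every $v$.*

*Proof.* Assume (a). Theorem 4.2 gives $T=\partial f$. By (F2) and Lemma 3.2, almost every $v$ lies in $\operatorname{int}T(u)$ for some $u$. These interiors are pairwise disjoint by monotonicity, so only countably many points $u$ occur.

Assume (b). Countably many convex sets $T(u)$ cover almost all of $\mathbb R^d$, and their boundaries are null. Hence almost every $v$ lies in some $\operatorname{int}T(u)$, and termination follows from [22, Theorem 3]. ∎

Finally, let $C\subset\mathbb R^m$ and $D\subset\mathbb R^n$ be compact convex sets with nonempty interiors. Let $L:C\times D\to\mathbb R$ be continuous and convex–concave. Its saddle operator $T_L=\partial_xL\times\partial_y(-L)$, with the constraints included, is maximal monotone [21]. For $v=(a,b)$, problem (1.1) asks for a saddle point of $L(x,y)-\langle x,a\rangle+\langle y,b\rangle$. Such a point always exists, so $T_L$ is surjective.

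**Theorem 6.2.** *Suppose that the algorithm for $T_L$ terminates at almost every $v$ for the Euclidean norm, or at every $v$ for some smooth and strictly convex norm. Then $L(x,y)=f(x)-g(y)$ for some convex functions $f$ on $C$ and $g$ on $D$.*

*Proof.* By Theorem 4.2 or Theorem 4.1, $T_L=\partial\Phi$ for some $\Phi$. On $\operatorname{int}(C\times D)$, both $L$ and $\Phi$ are locally Lipschitz, and

$$\nabla_x\Phi=\nabla_xL,\qquad\nabla_y\Phi=-\nabla_yL$$

almost everywhere. Thus $\Phi+L$ depends only on $x$ there, and $\Phi-L$ depends only on $y$. For a fixed interior point $(x_0,y_0)$, it follows that

$$L(x,y)=L(x,y_0)+L(x_0,y)-L(x_0,y_0).$$

By continuity, this identity holds on all of $C\times D$. ∎
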